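# The Exact Recovery Constant of the Modified Multiple OLS (m²OLS) Algorithm Is (7 − 3√3)/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) recover all signals on a support $T$ under the same condition, namely that Tropp's exact recovery constant $\eta(T)$ is below 1. The m²OLS algorithm preselects $N$ columns by the OMP rule and chooses $L$ of them by the OLS rule. In this paper, we ask whether it inherits the common guarantee. It does not: the threshold drops from 1 to exactly $(7-3\sqrt3)/2=0.9019\ldots$, for every $L$ and every $N>L$. Recovery conditions are given for noise free and noisy measurements. The loss also occurs in the deconvolution of exponential pulses, where OMP and OLS recover every $K$-sparse signal in $K$ iterations. For this problem, we find the exact correlation at which m²OLS starts to fail and show that its worst case is exactly $2K-2$ iterations. Finally, we characterize the normalizations of the correlation that preserve Tropp's condition, and use one of them to restore the threshold 1.

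**Index Terms:** Compressive sensing, m²OLS, exact recovery condition.

## I. Introduction

Sparse recovery seeks a vector $x$ with $K$ non-zero entries from the measurements $y=\Phi x$. Greedy algorithms build the support $T$ of $x$ a few indices at a time. OMP adds the column that is most correlated with the current residual. OLS adds the column that most reduces the residual norm. Their extensions gOMP [1] and mOLS [2] add the best $L$ columns under the respective rules.

Tropp [3] showed that OMP recovers every signal on $T$ in $K$ iterations precisely when the exact recovery condition (ERC) $\eta(T)<1$ holds. Soussen *et al.* [4] proved that the same condition is necessary and sufficient for OLS. Unlike restricted isometry conditions, the ERC allows strongly correlated columns. For shifted exponential pulses, for example, it holds on every support (see [5] and, for a larger class of kernels, [6]).

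Mukhopadhyay, Satpathi and Chakraborty [7] combined the two rules in m²OLS, which saves computation by applying the mOLS rule only to the $N$ most correlated columns. They proved recovery under the restricted isometry condition $\delta_{LK+N-L+1}<\sqrt L/(\sqrt{K+L}+\sqrt L)$. Li, Chen and Wen [8] later gave restricted isometry conditions for three noise models, and a condition for failure at the first iteration. To our knowledge, the algorithm has not been studied under the ERC, although correlated matrices are its motivation.

For $L=1$, the choices $N=1$ and $N=n$ give OMP and OLS, so one might expect the ERC to cover every $N$ in between. We show that it does not, and that the correct threshold is

$$\eta_*=\frac{7-3\sqrt3}{2}=0.9019\ldots$$

Below $\eta_*$, every preselection size works. Above it, there are matrices on which OMP and OLS succeed while m²OLS never finds one of the true indices, however long it runs. We then determine the effect of preselection on exponential pulses, and give a small change to the algorithm that removes the loss.

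## II. Preliminaries

The matrix $\Phi\in\mathbb R^{m\times n}$ has unit norm columns $\phi_i$, and the superscript $t$ denotes transposition. For an index set $S$, $\Phi_S$ is the corresponding submatrix, $P_S$ is the orthogonal projection onto its span, and $P_S^\perp=I-P_S$. The support of $x$ is $T$, with $|T|=K$. Indices in $T$ are called *true* and the others *wrong*.

The exact recovery constant of $S$ is

$$\eta(S)=\max_{j\notin S}\|\Phi_S^\dagger\phi_j\|_1 .$$

We set $\eta(S)=\infty$ if $\Phi_S$ lacks full column rank, and take an empty maximum to be 0. When $L>1$, even a successful iteration can select wrong indices. We therefore use

$$\eta_L(T)=\max\{\eta(S):S\supseteq T,\ |S|\le LK\}.$$

Note that $\eta_1(T)=\eta(T)$.

If $Q$ is the set of indices selected so far and $r=P_Q^\perp y$ is the residual, we write

$$p_i=|\langle\phi_i,r\rangle|,\qquad c_i=\|P_Q\phi_i\|_2,\qquad d_i=\|P_Q^\perp\phi_i\|_2,\qquad a_i=p_i/d_i,$$

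with $a_i=0$ if $d_i=0$. Thus $c_i^2+d_i^2=1$. OMP maximizes $p_i$ and OLS maximizes $a_i$.

## III. The m²OLS Algorithm

The algorithm of [7] is recalled in Table I. It reduces to gOMP for $N=L$ and to mOLS for $N=n$. Ties may be broken arbitrarily. The number of iterations allowed is stated in each result.

**Table I: The m²OLS algorithm**

| Step | Operation |
|---|---|
| Input | $y$, $\Phi$, and integers $1\le L\le N\le n$ |
| Initialize | $Q=\emptyset$, $r=y$; repeat the following while $r\ne0$ |
| Preselect | Take the $N$ indices with the largest $p_i$ |
| Identify | Among them, take the $L$ indices with the largest $a_i$ |
| Update | Add these to $Q$, fit $y$ on $\Phi_Q$ by least squares, and set $r=P_Q^\perp y$ |

We call an identified index with the largest $a_i$ the *leader* of the iteration. An iteration is *wasted* if it selects no new true index. Without noise, the estimate equals $x$ as soon as $T\subseteq Q$ and $\Phi_Q$ has full column rank.

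### A. Lemmas (Existing)

**Lemma 3.1** ([3, Theorems 3.1 and 3.10], [4, Theorem 2]). *If $\eta(T)<1$, then OMP and OLS recover every vector supported on $T$ within $K$ iterations. If $1\le\eta(T)<\infty$, then for some such vector a wrong index is among the best candidates at the first iteration.*

An *exponential dictionary* with parameter $\rho=e^{-h}\in(0,1)$ is a matrix with $\langle\phi_i,\phi_j\rangle=\rho^{|i-j|}$. This is the Gram matrix of the shifts of the pulse $\sqrt{1-\rho^2}\,(1,\rho,\rho^2,\dots)$. It has the following standard Markov property.

**Lemma 3.2.** *In an exponential dictionary, let $j\notin S$, and let $j-u$ and $j+v$ be the nearest elements of $S$ on the two sides of $j$. Then*

$$P_S\phi_j=\frac{\sinh(hv)\,\phi_{j-u}+\sinh(hu)\,\phi_{j+v}}{\sinh h(u+v)},\qquad \|P_S^\perp\phi_j\|_2^2=\frac{(1-\rho^{2u})(1-\rho^{2v})}{1-\rho^{2(u+v)}}. \tag{1}$$

*A missing neighbour corresponds to the limit $u\to\infty$ or $v\to\infty$. In particular, $\eta(S)\le2\rho/(1+\rho^2)<1$ for every $S$.*

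Formula (1) is checked by taking inner products with $\phi_s$ for $s\in S\cup\{j\}$. The two coefficients sum to $\cosh\frac{h(u-v)}2/\cosh\frac{h(u+v)}2\le1/\cosh h$.

## IV. Signal Recovery Using m²OLS Under the ERC

Fix a selected set $Q$, and suppose that the columns indexed by $S=T\cup Q$ are linearly independent. For $j\notin S$ with $d_j>0$, put $\alpha=\Phi_S^\dagger\phi_j$ and

$$H_j=\sum_{i\in T\setminus Q}|\alpha_i|\max\{1,d_i/d_j\}.$$

The next two lemmas show that $H_j$ controls the selection, and bound it in terms of the ERC.

**Lemma 4.1.** *If some $p_i$ is non-zero, the leader $j$ has $p_j>0$ and satisfies*

$$p_i\le p_j\max\{1,d_i/d_j\}\quad\text{for all } i. \tag{2}$$

*If $y=\Phi x$ and $T\not\subseteq Q$, then either the leader is a new true index or $H_j\ge1$.*

*Proof.* An index with the largest correlation is preselected, so $a_j>0$ and $j\notin Q$. An index $i$ that is not preselected has $p_i\le p_j$. One that is preselected has $a_i\le a_j$. This gives (2).

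In the noise free case, $r$ is a non-zero vector in the span of $\Phi_S$ and is orthogonal to $\Phi_Q$. A wrong leader therefore satisfies

$$0<p_j\le\sum_{i\in T\setminus Q}|\alpha_i|p_i\le H_jp_j. \qquad\blacksquare$$

**Lemma 4.2.** *Let $j\notin S$ and $\eta=\|\Phi_S^\dagger\phi_j\|_1<1$. Then $d_j>0$, and the following hold.*

*(i) If $w:[0,1)\to(0,\infty)$ is concave and non-increasing, then $\sum_{i\in T\setminus Q}|\alpha_i|\,w(c_i)<w(c_j)$.*

*(ii) If $\eta\le\eta_*$, then $H_j\le1-(\eta_*-\eta)$.*

*Proof.* Since $P_Q\phi_j=\sum_{i\in S}\alpha_iP_Q\phi_i$, we have

$$c_j\le\sum_{i\in S}|\alpha_i|c_i\le\eta<1. \tag{3}$$

For (i), extend $w$ to 1 by its limit. Monotonicity, (3) and Jensen's inequality give

$$w(c_j)\ge\sum_{i\in S}|\alpha_i|w(c_i)+(1-\eta)w(0).$$

For (ii), write $c=c_j$, $d=d_j$ and $\lambda=c^2/(2d^2)$, so that $d^{-2}+\lambda^2=(1+\lambda)^2$. The Cauchy–Schwarz inequality gives $d_i/d+\lambda c_i\le1+\lambda$. Also $1+\lambda c_i\le1+\lambda$. Hence

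$$\max\{1,d_i/d\}+\lambda c_i\le1+\lambda .$$

Multiplying by $|\alpha_i|$, summing over $S$ and using (3), we obtain $H_j+\lambda c\le(1+\lambda)\eta$.

With $c_*=\sqrt3-1$, direct expansion shows that

$$\frac{1+\lambda c}{1+\lambda}=\frac{2-2c^2+c^3}{2-c^2}=\eta_*+\frac{(c-c_*)^2(c+c_*/2)}{2-c^2}\ge\eta_* .$$

Therefore $1-H_j\ge(1+\lambda)(\eta_*-\eta)\ge\eta_*-\eta$. ∎

Taking $w=1$ and $w(c)=\sqrt{1-c^2}$ in (i) gives

$$\sum_{i\in T\setminus Q}|\alpha_i|<1,\qquad\sum_{i\in T\setminus Q}|\alpha_i|\,\frac{d_i}{d_j}<1. \tag{4}$$

Thus, without noise, both $p_i$ and $a_i$ are maximized only at new true indices. It follows that gOMP and mOLS recover $x$ within $K$ iterations whenever $\eta_L(T)<1$. Our main results give the corresponding threshold for m²OLS.

**Theorem 4.1.** *If $\eta_L(T)<\eta_*$, then for every $N\ge L$, m²OLS recovers every vector supported on $T$ from $y=\Phi x$ within $K$ iterations.*

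**Theorem 4.2.** *Let $y=\Phi x+e$ and $\eta_L(T)<\eta_*$. Let $s$ be the least singular value among the matrices $\Phi_S$ with $S\supseteq T$ and $|S|\le LK$. For every $N\ge L$, m²OLS collects all of $T$ within $K$ iterations if*

$$\min_{i\in T}|x_i|>\frac{2\|e\|_2}{s^2\,(\eta_*-\eta_L(T))}. \tag{5}$$

*Proofs.* Given in Appendix A. ∎

**Theorem 4.3.** *Let $\eta\in(\eta_*,1)$, $K\ge4$ and $1\le L<N_0$.*

*(a) There are a matrix $\Phi$ with $m<n$ and a vector $x$ with $|T|=K$ and $\eta_L(T)<\eta$ such that, for every $N$ with $L<N\le N_0$, m²OLS applied to $y=\Phi x$ misses a true index in its first $K$ iterations.*

*(b) For $L=1$, they can be chosen so that this index is never selected, whatever the number of iterations.*

*Proof.* Given in Appendix B. ∎

The constant $\eta_*$ is thus optimal for each fixed triple $(K,L,N)$ with $K\ge4$ and $N>L$. Preselecting a single extra column already causes the full loss, and larger $N$ causes no further loss. In contrast with the condition of [7], the hypotheses of Theorems 4.1 and 4.2 do not involve $N$.

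The coherence conditions of [3] are proved there through the ERC, so Theorem 4.3 leaves open whether they carry over. They do. Let $\mu_1(k)=\max_{|S|=k,\,j\notin S}\|\Phi_S^t\phi_j\|_1$ be the cumulative coherence.

**Proposition 4.4.** *If $\mu_1(K)+\mu_1(K-1)<1$, then m²OLS with $L=1$ and any $N$ recovers every $K$-sparse vector within $K$ iterations. This holds in particular when the coherence is below $1/(2K-1)$.*

*Proof.* Given in Appendix A. ∎

We next determine which mixtures of OMP and OLS keep the threshold 1.

**Theorem 4.5.** *(a) Let $w:[0,1)\to(0,\infty)$ be continuous. Consider the algorithm that selects, at each iteration, one index maximizing $p_i/w(c_i)$ among those with $d_i>0$. The condition $\eta(T)<1$ guarantees $K$-step recovery for all $\Phi$ and $x$ if and only if $w$ is concave and non-increasing. In particular, the score $p_i/d_i^{\,q}$ has this property exactly for $0\le q\le2$.*

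*(b) At each iteration of m²OLS, let $\theta$ be the ratio of the $(N+1)$-th largest $p_i$ to the largest, with $\theta=0$ if $N=n$. Replace $a_i$ in the identification step by*

$$\frac{p_i}{\theta+(1-\theta)d_i},$$

*read as 0 when $p_i=0$. For every $N\ge L$, the resulting algorithm recovers $x$ within $K$ iterations whenever $\eta_L(T)<1$.*

*Proof.* Given in Appendix A. ∎

The algorithm in (b) still needs only $N$ projected norms per iteration. It still reduces to gOMP for $N=L$ and to mOLS for $N=n$.

Our proofs build on [4], where the two sums in (4) are introduced as the partial exact recovery factors of OMP and OLS and are shown to be below 1 under the ERC. The factor $H_j$ takes their maximum term by term, so it can exceed both. The new steps are its sharp bound and the matching construction. The treatment of noise follows the ERC-based analysis of OMP by Cai and Wang [9].

## V. Comparative Analysis of mOLS and m²OLS on Exponential Dictionaries

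By Lemma 3.2 and (4), gOMP and mOLS recover every $K$-sparse vector in an exponential dictionary within $K$ iterations, for all $K$, $L$ and $\rho$. For m²OLS there is a critical correlation. Let $\rho_*=0.73898\ldots$ be the real root of

$$2\rho^3-\rho^2+\rho=1 .$$

**Theorem 5.1.** *If $\rho<\rho_*$, then m²OLS recovers every $K$-sparse vector within $K$ iterations, for all $K$, $L$ and $N$. If $\rho>\rho_*$ and $n\ge4$, then m²OLS with $L=1$ and $N=2$ fails to recover some 3-sparse vector in three iterations.*

Beyond $\rho_*$, preselection can almost double the number of iterations.

**Theorem 5.2.** *On every exponential dictionary, m²OLS recovers every $K$-sparse vector, $K\ge2$, within $2K-2$ iterations. For every $K\ge3$ and $N>L$, there are an exponential dictionary and a $K$-sparse vector for which it needs exactly $2K-2$ iterations.*

*Proofs.* Given in Appendix C. ∎

## VI. Numerical Example

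Take the exponential dictionary with $n=4$ and $\rho=0.9$, and let $x=(10,5,0,1)^t$ and $L=1$. The initial correlations are $15.229$, $14.81$, $13.5$ and $12.34$, so index 1 is selected first for every $N$. Table II shows the second iteration.

**Table II: Scores at the second iteration**

| Index | $p_i$ | $d_i$ | $a_i$ |
|---|---|---|---|
| 2 (true) | 1.104 | 0.436 | 2.533 |
| 3 (wrong) | 1.165 | 0.586 | 1.986 |
| 4 (true) | 1.238 | 0.685 | 1.809 |

OMP selects index 4 and OLS selects index 2. With $N=2$, preselection discards index 2 and identification then discards index 4. The wrong index is second under both rules, and it is selected. All comparisons are strict, so the failure persists under small perturbations.

## VII. Conclusion

We have shown that applying the OMP and OLS rules in succession lowers their common exact recovery threshold from 1 to $(7-3\sqrt3)/2$. On exponential dictionaries the loss begins at $\rho_*$ and costs up to $K-2$ extra iterations. An adaptive normalization in the identification step restores the threshold 1. These are worst case results, and they do not rank the algorithms on random signals.

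We have not determined the best constant when the bound on $\eta(T)$ is imposed on all supports of size $K$ at once. For $L=1$ and unrestricted $K$ and $N$, Theorems 4.1 and 5.1 place it between $\eta_*$ and $2\rho_*/(1+\rho_*^2)=0.9559\ldots$

## Appendix A: Proofs of Theorems 4.1, 4.2, 4.5 and Proposition 4.4

*1) Noise free case.* Suppose that fewer than $K$ iterations have been run, none was wasted, and $R=T\setminus Q\ne\emptyset$. Then $S=T\cup Q$ has at most $LK$ elements. Lemma 4.2(ii) gives $H_j<1$ for all $j\notin S$, so by Lemma 4.1 the next leader is a new true index. Hence $T\subseteq Q$ after at most $K$ iterations. At that point $|Q|\le LK$, so $\Phi_Q$ has full column rank. This proves Theorem 4.1.

*2) Noisy case.* We use the same induction. The matrix $\Phi_R^tP_Q^\perp\Phi_R$ is a Schur complement of $\Phi_S^t\Phi_S$, so its eigenvalues are at least $s^2$. Since $r=P_Q^\perp(\Phi_Rx_R+e)$,

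$$\max_{i\in R}p_i\ge\frac{s^2\|x_R\|_2}{\sqrt{|R|}}-\|e\|_2\ge s^2\min_{i\in T}|x_i|-\|e\|_2>0. \tag{6}$$

Suppose that the leader $j$ is wrong. Writing $\phi_j=\Phi_S\alpha+P_S^\perp\phi_j$ and using (2), we get

$$p_j\le H_jp_j+|\langle P_S^\perp\phi_j,e\rangle|\le H_jp_j+d_j\|e\|_2 .$$

Lemma 4.2(ii) then gives $a_j\le\|e\|_2/(\eta_*-\eta_L(T))$. By (2), $p_i\le a_j$ for all $i$. Together with (6), this contradicts (5). This proves Theorem 4.2.

*3) Cumulative coherence.* Let $Q\subsetneq T$ and $j\notin T$. Put $g=\Phi_T^t\phi_j$, $b=\|g_Q\|_1$ and $E=\Phi_T^t\Phi_T-I$. The $\ell_1$ operator norm of $E$ is at most $\mu_1(K-1)<1$. By the Neumann series, both $\alpha=\Phi_T^\dagger\phi_j$ and $\Phi_Q^\dagger\phi_j$ have $\ell_1$ norm at most $\mu_1(K)/(1-\mu_1(K-1))<1$. From $\alpha=g-E\alpha$,

$$\|\alpha_{T\setminus Q}\|_1\le\mu_1(K)-b+\mu_1(K-1)<1-b .$$

Also $c_j^2=\langle g_Q,\Phi_Q^\dagger\phi_j\rangle\le b$. Hence $H_j\le\|\alpha_{T\setminus Q}\|_1/d_j<\sqrt{1-b}\le1$. Lemma 4.1 now proves Proposition 4.4.

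*4) Concave normalizations.* Let $w$ be concave and non-increasing, and let $\eta(T\cup Q)<1$. For $j\notin T\cup Q$, the bound $p_j\le\sum_{i\in R}|\alpha_i|p_i$ and Lemma 4.2(i) give

$$\frac{p_j}{w(c_j)}<\max_{i\in R}\frac{p_i}{w(c_i)}. \tag{7}$$

This proves sufficiency in Theorem 4.5(a).

Otherwise, the even extension of $w$ to $(-1,1)$ is not concave. By continuity, there are $z_1,z_2\in(-1,1)$ and $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<1$ such that

$$\alpha_1w(z_1)+\alpha_2w(z_2)>w(\alpha_1z_1+\alpha_2z_2).$$

Take orthonormal vectors $u_0,\dots,u_3$ and put

$$\phi_0=u_0,\qquad\phi_i=z_iu_0+\sqrt{1-z_i^2}\,u_i\ \ (i=1,2),\qquad\phi_3=\alpha_1\phi_1+\alpha_2\phi_2+\sigma u_3,$$

where $\sigma$ gives unit norm. The support $T=\{0,1,2\}$ has $\eta(T)<1$. Let $x_i=w(z_i)/(1-z_i^2)$ for $i=1,2$, and let $x_0$ be large enough that index 0 is selected first. Indices 1 and 2 then have score 1, while index 3 has a larger score. This proves necessity. The last claim of (a) holds because $(1-c^2)^{q/2}$ is concave and non-increasing exactly for $0\le q\le2$.

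For (b), use $w(c)=\theta+(1-\theta)\sqrt{1-c^2}$ and let $p=\max_ip_i$. An index that is not preselected has $p_i\le\theta p$, so its score is at most $p$. The most correlated preselected index has score at least $p$. The best preselected score is therefore a global maximum. By (7) it belongs to a new true index, and the induction of part 1 applies. ∎

## Appendix B: Proof of Theorem 4.3

*1) Construction.* The equality case of Lemma 4.2(ii) leads to the constants

$$\beta_A=\frac{3-\sqrt3}2,\qquad\beta_B=2-\sqrt3,\qquad\gamma=\frac{\sqrt3-1}2,\qquad\nu=\frac{\sqrt3+1}2 .$$

They satisfy

$$\beta_A+\beta_B=\eta_*,\qquad\beta_A+\beta_B\gamma=c_*,\qquad\beta_A+\beta_B\nu=1,\qquad\frac{1-\gamma^2}{1-c_*^2}=\nu^2. \tag{8}$$

We choose $\tau>1$ close to 1, then $\varepsilon>0$ small, and then $M$ large.

Let $T=\{1,\dots,K-2,A,B\}$. Take orthonormal vectors $u_i$, $i\in T$, and put $u=(u_1+u_2)/\sqrt2$. The true columns and coefficients are

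$$\phi_l=u_l\ \ (l\le K-2),\qquad\phi_A=\sqrt{1-\varepsilon^2}\,u+\varepsilon u_A,\qquad\phi_B=\gamma u+\sqrt{1-\gamma^2}\,u_B,$$

$$x_l=M^{K-l},\qquad x_A=\varepsilon^{-2},\qquad x_B=\nu/(1-\gamma^2).$$

Each wrong column has the form $\phi_j=\psi+\sqrt{1-\|\psi\|_2^2}\,w_j$. The vectors $w_j$ are orthonormal and are orthogonal to the true columns. We include $N_0$ wrong columns for each of the following choices of $\psi$:

- *Rivals:* $\psi=\tau(\beta_A\phi_A+\beta_B\phi_B)$.
- *Companions of $l$, for each $l\le K-2$:* $\psi=0.9\,\phi_l$.
- *Decoys:* $\psi=0.9\,\phi_A$ if $L\le12$, and $\psi=0.1\,\phi_A-0.8\,\phi_B$ if $L\ge13$.

The columns are linearly independent. For $S\supseteq T$ and $j\notin S$ we have $P_S\phi_j=\psi$. Hence $\eta(S)\le\tau\eta_*<\eta$.

To obtain $m<n$, append the $D+1$ unit vertices of a regular simplex in a new orthogonal space of dimension $D$. The projection of one vertex onto $k\le LK$ others has coefficients of $\ell_1$ norm $k/(D-k+1)$, which is below $\eta$ for large $D$. These columns have zero correlation throughout and play no further role.

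*2) The first $K-2$ iterations.* We claim that iteration $l$ selects $l$ and $L-1$ of its companions. Given this for the earlier iterations, $r/x_l\to u_l$ as $M\to\infty$. The absolute inner product with $u_l$ is 1 for index $l$, is $0.9$ for its companions, and is at most $1/\sqrt2$ for every other column. So $l$ and $N-1$ of its companions are preselected. All of them have $d_i=1$, and the claim follows.

*3) Iteration $K-1$ is wasted.* Now $\langle\phi_A,r\rangle=1$ and $\langle\phi_B,r\rangle=\nu$. By (8), every rival has correlation $\tau\in(1,\nu)$. The decoys have correlation $0.9$ or $0.8\nu-0.1<0.993$, and the companions have correlation 0. Thus $B$ and $N-1$ rivals are preselected.

For small $\varepsilon$, a rival $j$ has $c_j=\tau(\beta_A\sqrt{1-\varepsilon^2}+\beta_B\gamma)>c_*$. By (8),

$$a_j>\frac1{\sqrt{1-c_*^2}}=\frac\nu{\sqrt{1-\gamma^2}}=a_B .$$

Since $N-1\ge L$, only rivals are selected.

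*4) Iteration $K$ does not select both $A$ and $B$.* This is clear for $L=1$, so let $L\ge2$. Before iteration $K-1$, the projected rivals have the form $P_Q^\perp\phi_j=v+\sigma w_j$, with common $v$ and $\sigma$. Selecting a set $J$ of $L$ rivals changes the residual to

$$r'=r-\frac{\tau}{\sigma^2+L\|v\|_2^2}\sum_{j\in J}(v+\sigma w_j).$$

All comparisons below are strict, so it suffices to check them in the limit $\varepsilon\to0$, $\tau\to1$. In this limit $v=\beta_B\sqrt{1-\gamma^2}\,u_B$ and $\sigma^2+\|v\|_2^2=1-c_*^2$. Put

$$z=\frac{\sigma^2}{\sigma^2+L\|v\|_2^2}=\frac1{1+(2/\sqrt3-1)L}.$$

Each unselected rival now has correlation $z$, and

$$\langle\phi_A,r'\rangle=1,\qquad\langle\phi_B,r'\rangle=\frac{z-\beta_A}{\beta_B},\qquad d_B^2=(1-\gamma^2)z .$$

If $2\le L\le12$, then $0.35<z<0.77$. On this interval,

$$a_B=\frac{|\sqrt z-\beta_A/\sqrt z|}{\beta_B\sqrt{1-\gamma^2}}<1.93,$$

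as is seen from the two endpoints. The decoys have correlation $0.9>z$ and score $0.9/\sqrt{0.19}>2.06$, while $a_A\to\infty$. If $B$ is preselected, the other preselected indices are $A$ and $N-2$ decoys. These $N-1\ge L$ indices all have larger scores than $B$, so $B$ is not selected.

If $L\ge13$, then $z<0.3322$ and $(\beta_A-z)/\beta_B>1.126$. The $N_0$ decoys have correlation above $0.1+0.8\times1.126>1$, so $A$ is not preselected. This proves (a).

*5) Permanent failure for $L=1$.* For each rival $j$, add $N_0$ pairs of columns

$$\phi^\pm=\tau(\beta_A\phi_A-\beta_B\phi_B)-\sigma w_j\pm\sigma'w',$$

with a new orthogonal unit vector $w'$ for each pair. They have unit norm when $\sigma'^2=4\tau^2\beta_A\beta_B\langle\phi_A,\phi_B\rangle$, and $\eta(T)$ is still $\tau\eta_*$.

These columns do not affect part 2, since their inner products with each $u_l$ are at most $1/\sqrt2$ in magnitude. They do not affect part 3, where their correlation is $\tau|\beta_A-\beta_B\nu|<1$. So some rival $j$ is selected at iteration $K-1$.

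Every later residual is orthogonal to $\phi_j$, and each pair attached to $j$ satisfies

$$\tfrac12(\phi^++\phi^-)+\phi_j=2\tau\beta_A\phi_A .$$

One member of each of these $N_0$ pairs therefore has correlation at least $2\tau\beta_Ap_A$. Since $2\beta_A>1$, index $A$ is not preselected when $p_A>0$. When $p_A=0$ and $r\ne0$, it is not the leader, by Lemma 4.1. Hence $A$ is never selected. ∎

## Appendix C: Proofs of Theorems 5.1 and 5.2

Suppose that the leader $j$ is wrong, so that $H_j\ge1$. By (1), $\alpha$ is supported on the neighbours of $j$ in $T\cup Q$. By (4), the sum $H_j$ must contain a term with $d_i<d_j$ and a term with $d_i>d_j$. We conclude:

(∗) *A wrong leader $j$ has two neighbours $i<j<i'$ in $T\cup Q$. Both lie in $T\setminus Q$, and $d_j$ is strictly between $d_i$ and $d_{i'}$.*

*1) Success for $\rho<\rho_*$.* Assume (∗), with $i=j-u$ and $i'=j+v$. By reflection, assume $d_i<d_j<d_{i'}$, so that $H_j=\alpha_i+\alpha_{i'}d_{i'}/d_j$.

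Let $l$ be the nearest selected index to the left of $j$. It exists, since otherwise (1) gives $d_{i'}\le d_j$. As $j-l\ge2$, (1) yields

$$\frac{d_{i'}^2}{d_j^2}\le\frac{1-\rho^{2(j-l)+2v}}{1-\rho^{2(j-l)}}\le\frac{1-\rho^{2v+4}}{1-\rho^4},\qquad\frac{1-\alpha_i}{\alpha_{i'}}=\cosh hv+\tanh\frac{hu}2\,\sinh hv .$$

Since $u\ge1$, we obtain the contradiction $H_j<1$ provided that

$$F(v)=\cosh hv+\tanh\frac h2\,\sinh hv-\sqrt{\frac{1-\rho^{2v+4}}{1-\rho^4}}>0 .$$

The function $F$ is convex on $[0,\infty)$ and $F(0)=0$. It is therefore enough that $F(1)>0$, that is,

$$\frac{(1-\rho+\rho^2)^2}{\rho^2}>\frac{1+\rho^2+\rho^4}{1+\rho^2}.$$

Using $1+\rho^2+\rho^4=(1-\rho+\rho^2)(1+\rho+\rho^2)$, this reduces to $2\rho^3-\rho^2+\rho<1$. The left side is increasing, so the condition is $\rho<\rho_*$.

*2) Failure for $\rho>\rho_*$.* Let $T=\{n-3,n-2,n\}$ and $j=n-1$. For $Q=\{n-3\}$, the bounds of part 1 are equalities with $u=v=1$. Since $F(1)<0$, we have $H_j>1$.

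The projected true columns are linearly independent. We can therefore choose $x_{n-2}$ and $x_n$ so that $\langle\phi_{n-2},r\rangle=1$ and $\langle\phi_n,r\rangle=d_n/d_j>1$. Choose $x_{n-3}$ large enough that $n-3$ is selected first.

At the second iteration $p_j=H_j>1$, and all indices up to $n-3$ have zero correlation. Thus $j$ and $n$ are preselected, and $a_j=H_j/d_j>1/d_j=a_n$. This proves Theorem 5.1.

*3) At most $2K-2$ iterations.* Consider the $K-1$ closed intervals between consecutive true indices. By (∗), a wasted iteration selects an index in one of these intervals that was previously disjoint from $Q$.

The first iteration is not wasted, because all $d_i$ equal 1. It therefore selects an endpoint of at least one interval. At most $K-2$ iterations can then be wasted, and at most $K$ are not.

*4) Reduction of the lower bound.* Put $M=K-2$ and $k_i=G^{M+1-i}$ for $0\le i\le M$, where $G$ is a large integer. Label the columns $1-L,\dots,k_0$, and let $T=\{1-L,k_M,\dots,k_0\}$. The coefficient $x_{1-L}$ is chosen last, large enough that the first iteration selects $1-L,\dots,0$.

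The rest of the run depends only on the other coefficients and on the projected Gram matrix. For $t,t'\ge1$, the entries of this matrix satisfy

$$\frac{\rho^{|t-t'|}-\rho^{t+t'}}{1-\rho^2}\longrightarrow\min(t,t')\qquad(\rho\to1).$$

Scaling the Gram matrix changes neither ranking. There are finitely many selected sets, and every strict comparison in the limit persists for $\rho$ near 1. It thus suffices to show that, with Gram matrix $\min(t,t')$, another $2K-3$ iterations are needed under any tie-breaking.

In this model, let $f(t)=\sum_ix_{k_i}\min(t,k_i)$. This can be any continuous function on $[0,k_0]$ that vanishes at 0 and is linear between the knots $k_i$. The coefficient $x_{k_i}$ is the drop in slope at $k_i$, with slope 0 understood beyond $k_0$.

By the limit of (1), the signed correlation is $f$ minus its linear interpolant at the selected points, the interpolant being constant after the last of them. Between consecutive selected points $l<l'$ we have $d_t^2=(t-l)(l'-t)/(l'-l)$. After the last selected point $l$ we have $d_t^2=t-l$.

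*5) A signal with $K-2$ wasted iterations.* For $0\le i<M$, put $t_i=k_i-N+1$ and $J_i=\{t_i,\dots,t_i+L-1\}$. Since $L<N$, these sets contain no true index.

Define $f$ from right to left, starting from $f(k_0)=1$. Give it slope $\varepsilon$ on $[k_1,k_0]$, and slope $f(t_{i-1})/t_{i-1}+\varepsilon$ on $[k_{i+1},k_i]$ for $1\le i<M$. Complete it linearly on $[0,k_M]$. Let

$$g_0=f,\qquad g_i(t)=f(t)-t\,\frac{f(t_{i-1})}{t_{i-1}}\quad(1\le i\le M),\qquad D_i=g_i(k_i).$$

First take $\varepsilon=0$. For $i<M$, the function $g_i$ equals $D_i$ on $[k_{i+1},k_i]$, and $g_{i+1}(t)=g_i(t)-tD_i/t_i$. Hence $D_{i+1}=D_i(1-k_{i+1}/t_i)$, and every $D_i$ tends to 1 as $G\to\infty$. The slope drops are

$$x_{k_i}=\frac{D_{i-1}}{t_{i-1}}\quad(1\le i<M),\qquad x_{k_M}=\frac{D_M}{k_M}+\frac{D_{M-1}}{t_{M-1}} .$$

They are positive. So each $g_i$ with $i<M$ is concave and attains its maximum exactly on $[k_{i+1},k_i]$. Now fix $G$ large and take $\varepsilon>0$ sufficiently small.

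Suppose that $J_0,\dots,J_{i-1}$ have been selected, where $0\le i<M$. On $[0,t_{i-1}]$, or on $[0,k_0]$ if $i=0$, the correlation is $g_i\ge0$. To the right, it consists of triangular pieces with disjoint supports and peaks at $k_0,\dots,k_{i-1}$. The height at $k_0$ is $(N-L)\varepsilon$. The height at $k_l$, for $1\le l<i$, is $x_{k_l}d_{k_l}^2\sim(N-L)/k_{l-1}$. All these heights are much smaller than $D_i$.

Since $g_i$ has slope $\varepsilon>0$ on $[k_{i+1},k_i]$, the preselected set is $\{t_i,\dots,k_i\}$. On this set $d_t$ is strictly increasing, because $i=0$ or $k_i<t_{i-1}/2$. For small $\varepsilon$ the score $a_t$ is therefore strictly decreasing there, and $J_i$ is selected. By induction, $M=K-2$ iterations are wasted.

After them, the correlation consists of $K-1$ disjoint triangular pieces with peaks at $k_M,\dots,k_0$. The first has height $D_M$, and each is more than twice as high as the next. For $i\ge1$, the $N$ points $k_i,\dots,k_i+N-1$ have more than half the height of their piece.

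While at least two pieces remain, the preselected set thus lies in the highest one. By part 3 no further iteration is wasted, so the peak of this piece is selected. That piece vanishes and the others are unchanged. Hence $K-1$ further iterations are needed, and the total is $1+(K-2)+(K-1)=2K-2$. This proves Theorem 5.2. ∎
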